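# The Price of Model Order in Independence Tests for Synchronous Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines, up to logarithmic factors, the weakest dependence between the innovations of two linear systems of order $p$ that can be detected from $n$ observations at a guaranteed significance level. In Kolmogorov distance, the minimax separation is $n^{-1/2}+(p/n)^{3/4}$. Hence, unknown dynamics do not affect the rate up to orders of about $n^{1/3}$, and beyond that they slow down every test. The lower bound holds even with known Gaussian marginals, for finite impulse response systems with a suitable input and for stable autoregressions with $p\le\sqrt n$. A test with a distribution-free level attains the rate for all output-error systems and, under mild conditions, for ARMAX systems. We also show that the robust permutation tests of Tamás, Bálint and Csáji need a separation of about $(p/n)^{1/2}$, whichever kernels they use.

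**Index Terms:** independence tests, stochastic linear systems, minimax lower bounds, distribution-free guarantees

## I. Introduction

Deciding whether two dynamical systems are driven by independent noises is a basic task in system identification and time-series analysis. The noises are hidden, so the decision has to be based on estimated models. Tamás, Bálint and Csáji [1] obtained finite sample, distribution-free significance levels for this problem by maximizing the rank of a permutation test over a confidence region, in the spirit of [2]. They proved consistency for fixed systems. Here we ask how powerful such a test can be when the model order $p$ is taken into account.

We measure dependence by the Kolmogorov distance $\delta$ between the joint noise law and the product of its marginals. With known parameters, about $\delta^{-2}$ observations are needed. We show that with unknown parameters the worst-case sample size is, up to logarithmic factors,
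$$
\delta^{-2}+p\,\delta^{-4/3}.
$$
The tests of [1], with distance covariance or any Hilbert–Schmidt independence criterion (HSIC), can require about $p\,\delta^{-2}$ observations. Thus, they can be improved by a polynomial factor, but not to the known-parameter rate.

Residual-based independence tests for models of fixed order have been studied asymptotically, using correlations [3], empirical processes [4] and HSIC [5]. For stationary processes, time shifts give finite sample levels [6], and [7] studies when they also give consistency. Residual empirical processes with growing $p$ were analyzed in [8], [9] for particular estimators and smooth densities. The quantity $(p/n)^{3/4}$ is familiar as an upper bound on the Bahadur remainder of quantile regression [10], [11]. To our knowledge, it was not known to limit every test of independence, or to be attainable without assumptions on the noise.

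## II. Problem Setting

As in [1], we observe, for $t\in[n]\doteq\{1,\dots,n\}$, the scalar systems
$$
\begin{aligned}
Y_t&=G_1(q^{-1};\theta_*)\,U_t+H_1(q^{-1};\theta_*)\,E_t,\\
Z_t&=G_2(q^{-1};\gamma_*)\,V_t+H_2(q^{-1};\gamma_*)\,N_t,
\end{aligned}
$$
where $q^{-1}$ is the backshift operator. The standing assumptions are:

- **A1** *The true parameters belong to known sets $\Theta$ and $\Gamma$. The transfer functions are causal and rational, with $H_1(0;\theta)=H_2(0;\gamma)=1$.*
- **A2** *The inputs are known and deterministic, and all signals vanish for $t\le0$.*
- **A3** *The pairs $(E_t,N_t)$ are i.i.d. copies of a pair $(E,N)$ with law $Q$.*

The prediction errors are $E_t(\theta)\doteq H_1^{-1}(q^{-1};\theta)(Y_t-G_1(q^{-1};\theta)U_t)$, and similarly $N_t(\gamma)$. By A1, a difference $E_t(\theta)-E_t(\theta')$ depends on the outputs only through $Y_1,\dots,Y_{t-1}$.

Let $F_E$ and $F_N$ be the marginal distribution functions. Our dependence measure is the classical one of [12]:
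$$
R(x,y)\doteq\mathbb P(E\le x,N\le y)-F_E(x)F_N(y),\qquad \Delta(Q)\doteq\sup_{x,y}|R(x,y)|.
$$
It requires no moments, does not depend on the scales of the noises, and vanishes exactly under the null hypothesis of independence.

Tests may be randomized, and logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, $\mathbb I$ is an indicator, and $\varphi$ is the standard normal density.

## III. Lower Bounds

The idea is as follows. Estimating $p$ parameters leaves each innovation uncertain by about $w=\sqrt{p/n}$. We place an oscillating dependence of amplitude $\eta$ in a strip of width $w$, so that $\Delta\approx\eta w$ and the uncertainty averages it out. To see the oscillation, a test must locate the parameter more accurately. This takes about $p$ units of information, while the oscillation supplies $n\eta^2w$. Equating the two gives $\Delta\approx(p/n)^{3/4}$.

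The proof uses the second moment method [13]. Periodic signals hidden along an unknown direction also underlie the hardness results of [14], [15].

### A. Two Hard Model Classes

In this section the second system is simply $Z_t=N_t$. The first belongs to one of two classes:

- **FIR:** $Y_t=\sum_{j=0}^{p-1}\theta_jU_{t-j}+E_t$, with $\Theta=\mathbb R^p$, $p\le n$, and an input chosen below.
- **AR:** $Y_t=\sum_{j=1}^{p}\theta_jY_{t-j}+E_t$, with $\Theta=\{\theta:\|\theta\|_1\le1/10\}$ and $p\le\sqrt n$.

We randomize the parameter and write both systems as
$$
Y=X\vartheta+\mathbf E,\qquad \vartheta\sim\mathcal N\big(0,(400n)^{-1}I\big),\tag{1}
$$
where $\mathbf E=(E_1,\dots,E_n)$ is standard normal and independent of $\vartheta$.

In the FIR case, $X$ is a deterministic matrix whose columns are noise-free outputs, so every $\vartheta$ corresponds to some $\theta_*\in\Theta$. Here we put $\mathcal T\doteq[n]$. In the AR case, $\theta_*=\vartheta$, row $t$ of $X=X(Y)$ is $(Y_{t-1},\dots,Y_{t-p})$, and $\mathcal T\doteq\{p+1,\dots,n\}$.

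Let $s\doteq\lfloor c_0p/\log^4n\rfloor$, where $c_0\in(0,1]$ is a small absolute constant. Call $a\in\mathbb R^n$ *admissible* if it has at most $s$ nonzero entries, all indexed by $\mathcal T$. Call $X$ *good* if
$$
\|X\|^2\le10\,n\log n\quad\text{and}\quad\|X^{\mathsf T}a\|^2\ge\frac p6\|a\|^2\ \text{ for all admissible }a.\tag{2}
$$

We use two restricted isometry theorems. There is an absolute constant $C_0$ such that, if $k\ge C_0s\log^4n$, then with probability at least $1-1/n$ a $k\times n$ matrix $\Phi$ satisfies
$$
\frac k2\|a\|^2\le\|\Phi a\|^2\le\frac{3k}2\|a\|^2\quad\text{for all $s$-sparse }a\tag{3}
$$
in each of the following cases:

- Its rows are drawn independently and uniformly from the Fourier matrix $(e^{2\pi ijt/n})_{j,t}$ [16, Theorem 12.31].
- It consists of $k$ fixed rows of the circulant matrix generated by a standard normal vector [17, Theorem 4.1].

**Lemma 1.** *Let $n$ be sufficiently large and $s\ge1$. In the FIR case there is a multisine input for which $X$ can be chosen good. In the AR case, with probability at least $1-n^{-1/2}-10/n$, we have $\vartheta\in\Theta$ and $X$ is good.*

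*Proof.* For FIR systems, draw $k=\lfloor p/2\rfloor\ge p/3$ frequencies $\lambda_j$ independently and uniformly from $\{2\pi l/n:l\in[n]\}$. Some frequency occurs at least $\lceil\log n\rceil$ times with probability at most $n/\lceil\log n\rceil!$, which tends to zero. Fix a draw for which this does not happen and (3) holds.

Let $X$ have the columns $(\cos\lambda_jt)_t$ and $(\sin\lambda_jt)_t$. Then
$$
\|X^{\mathsf T}a\|^2=\sum_{j=1}^k\Big|\sum_{t=1}^na_te^{i\lambda_jt}\Big|^2,
$$
so Parseval's identity and (3) give (2).

Let $D(z)=\prod_\zeta(1-\zeta z)$, where $\zeta$ runs over the distinct numbers among $e^{\pm i\lambda_j}$. This is a real polynomial of degree at most $p$. Let $U$ be the response of $1/D(q^{-1})$ to a unit impulse at $t=1$, which is a multisine. The generating function $\sum_{t\ge1}x_tz^{t-1}$ of each of the above sinusoids equals $B(z)/D(z)$ for a real polynomial $B$ of degree below $p$. Hence, each column has the form $B(q^{-1})U$, as required.

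For AR systems, $\|\vartheta\|_1$ has mean at most $1/20$ and variance at most $p/(400n)$. By Chebyshev's inequality, $\mathbb P(\vartheta\notin\Theta)\le n^{-1/2}$. Fix $\vartheta\in\Theta$. Then $Y=\mathbf E+W\mathbf E$ for a matrix $W$ with $\|W\|\le\sum_{j\ge1}10^{-j}=1/9$.

For admissible $a$, the sums $(X(\mathbf E)^{\mathsf T}a)_j=\sum_{t>p}a_tE_{t-j}$ involve no wrap-around. They are therefore $p$ entries of the circular convolution of $a$ with the reversed $\mathbf E$, and (3) applies with $k=p$. The set
$$
\{y:\|X(y)^{\mathsf T}a\|\le\sqrt{3p/2}\,\|a\|\text{ for all admissible }a\}
$$
is convex and symmetric, and $9W\mathbf E$ is a centered Gaussian vector with covariance at most $I$. By Anderson's inequality [18], it lies in this set with probability at least that of $\mathbf E$. Thus, with probability at least $1-2/n$, all admissible $a$ satisfy
$$
\|X(Y)^{\mathsf T}a\|\ge\big(\sqrt{1/2}-\sqrt{3/2}/9\big)\sqrt p\,\|a\|\ge\sqrt{p/6}\,\|a\|.
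$$

Finally, $X(Y)$ is a submatrix of the $2n\times2n$ circulant generated by $Y$ padded with zeros. The real and imaginary parts of its eigenvalues are $4n$ centered Gaussian variables, each with variance at most $5n/4$. With probability at least $1-8/n$, all of their squares are at most $5n\log n$. This gives the first bound in (2). ∎

### B. Hidden Dependence

Let $\omega\doteq100\sqrt{n/p}\,\log n$ and
$$
g(x)\doteq\int_1^2\sin(\lambda\omega x)\,d\lambda .
$$
This function is odd and $|g(x)|\le\min\{1,2/(\omega|x|)\}$. Hence, for $0\le\eta\le1$,
$$
\varphi(x)\varphi(y)\big(1+\eta\,g(x)\operatorname{sgn}y\big)\tag{4}
$$
is the density of a law $Q_\eta$ with standard normal marginals. For $S\subseteq\mathcal T$, define in model (1)
$$
h_S\doteq\mathbb E\Big[\prod_{t\in S}g(E_t)\,\Big|\,Y\Big].
$$

**Lemma 2.** *We have $\int g^2\varphi\le4/\omega$ and $\Delta(Q_\eta)\ge\eta/(12\omega)$. Moreover, $\mathbb E\,h_S^2\le(4/\omega)^{|S|}$ for every $S$, and whenever $X$ is good,*
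$$
\sum_{1\le|S|\le s}|h_S|\le\frac2n.\tag{5}
$$

*Proof.* The pointwise bound on $g$ gives $\int g^2\varphi\le8\varphi(0)/\omega\le4/\omega$. The bound on $\mathbb E\,h_S^2$ follows from Jensen's inequality and the independence of the $E_t$.

For $b\ge4$, two integrations by parts give
$$
\int_0^\infty\sin(bx)\varphi(x)\,dx=\frac{\varphi(0)}b-\frac1{b^2}\int_0^\infty\sin(bx)\varphi''(x)\,dx\ge\frac1{4b},
$$
because $\varphi(0)>3/8$ and $\int_0^\infty|\varphi''|=2\varphi(1)<1/2$. Therefore,
$$
R(0,0)=\frac\eta2\int_0^\infty g\varphi\ge\frac{\eta\log2}{8\omega}\ge\frac{\eta}{12\omega}.
$$

In both model classes the likelihood of $\vartheta$ is proportional to $\exp(-\|Y-X\vartheta\|^2/2)$, and $X$ is a function of $Y$. Given $Y$, the vector $\mathbf E=Y-X\vartheta$ is thus Gaussian with covariance
$$
\Sigma=X(400nI+X^{\mathsf T}X)^{-1}X^{\mathsf T}.
$$
Suppose that $X$ is good and $|S|\le s$. If $a$ is supported on $S$ and $|a_t|\ge\omega$ there, then (2) yields
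$$
a^{\mathsf T}\Sigma a\ge\frac{p\,\omega^2|S|}{6\cdot410\,n\log n}\ge4|S|\log n.
$$
Consequently, $|\mathbb E[e^{ia^{\mathsf T}\mathbf E}\mid Y]|\le n^{-2|S|}$.

By the definition of $g$, the product $\prod_{t\in S}g(E_t)$ is an integral of such exponentials with respect to a complex measure of total variation one. Hence, $|h_S|\le n^{-2|S|}$, and the sum in (5) is at most $(1+n^{-2})^n-1\le2/n$. ∎

Let $\mathbb P_0$ be the law of $(Y,Z)$ under (1) when all noise pairs have law $Q_0$. Let $\mathbb P_\eta$ be its law when the pairs with $t\in\mathcal T$ have law $Q_\eta$ instead. The law of $(\vartheta,\mathbf E,Y)$ is the same in both cases. Averaging the conditional density of $Z$ over the posterior gives
$$
L\doteq\frac{d\mathbb P_\eta}{d\mathbb P_0}=\sum_{S\subseteq\mathcal T}\eta^{|S|}h_S\,\chi_S,\qquad\chi_S\doteq\prod_{t\in S}\operatorname{sgn}Z_t.\tag{6}
$$

### C. A Lower Bound for All Tests

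**Theorem 1.** *For every $\varepsilon>0$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, both in the FIR class with a suitable input and in the AR class. There is a law $Q$ with standard normal marginals and*
$$
\Delta(Q)\ge c\left(\frac1{\sqrt n}+\frac{(p/n)^{3/4}}{\log^{5/2}n}\right)\tag{7}
$$
*with the following property. If a test rejects with probability at most $\alpha$ under $Q_0$ for all $\theta_*\in\Theta$, then it rejects with probability at most $\alpha+\varepsilon$ under $Q$ for some $\theta_*\in\Theta$.*

*Proof.* It suffices to treat the two terms of (7) separately. Let $\kappa\in(0,1/20)$ be small in terms of $\varepsilon$.

For the first term, replace $g$ by $\operatorname{sgn}$ in (4) and take $\eta^2=\kappa/n$. Then $\Delta\ge\eta/4$, and the $\chi^2$-divergence of $n$ noise pairs from the null is $(1+\eta^2)^n-1\le e^\kappa-1$. This proves the claim for any fixed parameter and input. If $s=0$, the first term dominates for large $n$, so we may assume $s\ge1$.

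For the second term, take $Q=Q_\eta$ with $\eta^2=\kappa\omega s/n$. This is at most $100/\log^3n$, hence at most one for large $n$. By Lemma 2,
$$
\Delta(Q_\eta)\ge\frac1{12}\sqrt{\frac{\kappa s}{n\omega}}\ge c\,\frac{(p/n)^{3/4}}{\log^{5/2}n}.
$$

Let $\mathcal G$ be the event that $X$ is good. Under $\mathbb P_0$, the variables $\chi_S$ are orthonormal given $Y$. We apply (5) to the small sets in (6) and the second moment bound to the large ones:
$$
\mathbb E_0\big[\mathbb I_{\mathcal G}(L-1)^2\big]\le\frac2n+\sum_{k>s}\binom nk\Big(\frac{4\kappa s}n\Big)^k\le\frac2n+\sum_{k\ge2}(4e\kappa)^k.
$$
The total variation distance between $\mathbb P_0$ and $\mathbb P_\eta$ is at most $\mathbb P(\mathcal G^c)$ plus the square root of this bound.

In the AR case we must still change the law of the first $p$ pairs from $Q_0$ to $Q_\eta$. Since $ps\le n$, this change has $\chi^2$-divergence at most
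$$
(1+4\kappa s/n)^p-1\le e^{4\kappa}-1.
$$

By Lemma 1, for small $\kappa$ and large $n$ the null and the alternative, averaged over $\vartheta$, are within $\varepsilon/2$ in total variation. The infimum of the power over $\Theta$ is therefore at most $\alpha+\varepsilon/2+2n^{-1/2}$, where the last term accounts for parameters outside $\Theta$. This is below $\alpha+\varepsilon$ for large $n$. ∎

Theorem 1 applies even if the test knows the second system, both marginals and the alternative $Q$. The loss is caused entirely by the unknown coefficients of one stable system.

### D. A Lower Bound for Robust Permutation Tests

We recall Algorithm 2 of [1], with the second system known. It draws independent uniform permutations $\pi_1,\dots,\pi_{m-1}$ of $[n]$, and we let $\pi_0$ be the identity. It then evaluates a dependence estimate on each dataset $\{(E_t(\theta),Z_{\pi_j(t)})\}_t$.

Let $\psi(\theta)$ be the rank of the value for $j=0$ in decreasing order, with ties broken by an independent random ordering. The null is rejected if $\psi(\theta)\le r$ for every $\theta$ in a confidence region $\widehat\Theta$, where $r/m\le\alpha$.

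We assume only that $\widehat\Theta$ contains some estimate $\widehat\theta$ computed from the data of the first system, possibly with independent randomization. We allow every nonnegative dependence estimate of the form
$$
\{(e_t,z_t)\}_{t=1}^n\ \longmapsto\ \sum_{t,t'}c_{t,t'}(e_1,\dots,e_n)\,\ell(z_t,z_{t'}).\tag{8}
$$
This includes the empirical squared distance covariance and the HSIC V-statistic with arbitrary kernels, even kernels tuned to the alternative.

**Theorem 2.** *For every $m$ and $\varepsilon>0$ there are $C$ and $n_0$ such that the following holds in the FIR class of Lemma 1, whenever $n\ge n_0$ and $C\log^4n\le p\le n$. The law $Q_1$ satisfies*
$$
\Delta(Q_1)\ge\frac{\sqrt{p/n}}{1200\log n},
$$
*yet each test of the above form has power at most $r/m+\varepsilon$ under $Q_1$ for some $\theta_*$.*

*Proof.* The bound on $\Delta$ is in Lemma 2.

A law on $\{-1,1\}^n$ is called $s$-wise independent if any $s$ coordinates are jointly uniform. We use the following result of Diakonikolas, Kane and Nelson [19, Theorem 1.1 and Section 8]. For all $m$ and $\varepsilon'>0$ there is an $s_0$, not depending on $n$, with this property: if $s\ge s_0$, then any intersection of at most $m$ sets $\{P\ge0\}$, with $\deg P\le2$, has the same probability up to $\varepsilon'$ under every $s$-wise independent law as under the uniform law. Take $\varepsilon'=2^{-m}\varepsilon$, and choose $C$ so that $s\ge s_0$.

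Work under $\mathbb P_1$, and condition on $Y$, on all $|Z_t|$ and on the randomization of the test. By (6), the signs of $Z$ have density $L$ with respect to the uniform law. Following the correction argument of [20], put
$$
\widetilde L\doteq\frac{L+\sum_{1\le|S|\le s}(|h_S|-h_S\chi_S)}{1+\sum_{1\le|S|\le s}|h_S|}.
$$
This is a probability density whose Fourier coefficients of degrees $1,\dots,s$ vanish, so it is $s$-wise independent. By (5), it is within $2/n$ of $L$ in total variation.

The conditioning fixes $\widehat\theta$. Each statistic (8) at $\widehat\theta$ is then a polynomial of degree at most two in the signs. On a finite cube, a strict polynomial inequality can be rewritten as a weak one of the same degree. Hence, $\{\psi(\widehat\theta)\le r\}$ is a disjoint union of at most $2^{m-1}$ intersections of the above type. Replacing the signs by uniform ones changes its probability by at most $\varepsilon/2+2/n\le\varepsilon$.

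After this replacement, $Z$ is i.i.d. and independent of $Y$. The $m$ datasets are then exchangeable, so the event has probability $r/m$. Rejection implies this event. The power averaged over $\vartheta$ is therefore at most $r/m+\varepsilon$. ∎

There is no conflict with the consistency theorem of [1], in which the systems and the noise law stay fixed as $n$ grows.

## IV. A Robust Test with the Optimal Rate

We now attain the bound of Theorem 1. The test of [1] asks for dependence at *every* plausible parameter, and the hidden dependence is invisible at most of them. Our test searches for dependence at *some* plausible parameter. The main task is to bound the cost of this search.

Let $n\ge50$ and $p\ge1$. We assume one of the following two conditions.

- **A4** *The filters $H_1,H_2$ are known. Each of $G_1,G_2$ is a ratio of polynomials of degree at most $p$, whose denominator has constant term one. In this case we put $M\doteq n$.*
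- **A5** *For a known $M\ge n$ we have $\Theta,\Gamma\subseteq[-M,M]^p$. For every output record, $t\le n$ and $\theta,\theta'\in\Theta$,*
$$
|E_t(\theta)-E_t(\theta')|\le M\|\theta-\theta'\|_\infty\max\{1,|Y_1|,\dots,|Y_{t-1}|\},
$$
*and likewise for the second system.*

A4 covers all output-error models, with no stability or excitation requirement. For an ARMAX model $AY=BU+CE$, the identity
$$
E(\theta)-E(\theta')=C^{-1}\big[(A-A')Y-(B-B')U-(C-C')E(\theta')\big]
$$
shows that A5 holds with $M$ polynomial in $n$, where $p\le n$ counts the coefficients. It suffices that the coefficients, the inputs and the first $n$ impulse response terms of $1/C$ are polynomially bounded.

Under A5, the power guarantee also uses the following condition. The significance level does not.

- **A6** *The variables $E$ and $N$ have densities bounded by $M$ and first absolute moments at most $M$.*

### A. Calibrated Thresholds

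Under A4, let $\Theta_0=\Gamma_0=\mathbb R^{2p+1}$ consist of all coefficient vectors. Put $\Lambda=\mathbb R$ and $\tau=0$, and let $\Omega$ be the sure event.

Under A5, let $\Theta_0\subseteq\Theta$ and $\Gamma_0\subseteq\Gamma$ be $M^{-4}$-nets in the maximum norm, each with at most $M^{6p}$ points. Put
$$
\tau=M^{-2},\qquad\Lambda=\tau\mathbb Z\cap[-3M^3,3M^3],\qquad\Omega=\{|Y_t|,|Z_t|\le M\text{ for all }t\le n\}.
$$

In both cases, let $\mathcal A$ be the family of sets
$$
\{t\in[n]:E_t(\theta')-E_t(\theta'')\ge z\},\qquad\theta',\theta''\in\Theta_0,\ z\in\Lambda.
$$

**Definition 1.** *A triple $(\theta,x,\mu)\in\Theta_0\times\Lambda\times\{0,1/n,\dots,1\}$ is calibrated if, for every $A\in\mathcal A$ and both choices of sign,*
$$
\Big|\sum_{t\in A}\big(\mathbb I(E_t(\theta)\le x\pm3\tau)-\mu\big)\Big|\le2\sqrt{K|A|},\qquad K\doteq45p\log M+\log(2/\alpha).
$$
*Calibrated triples $(\gamma,y,\nu)$ of the second system are defined in the same way.*

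This condition adapts multiscale sign tests [21] and quantile multicalibration [22] to sets on which one predictor exceeds another. The rejection threshold is
$$
\rho\doteq C_1\left(\sqrt{\frac{\log(2/\alpha)}n}+\Big(\frac{p\log M}n\Big)^{3/4}\right),
$$
where $C_1$ is a sufficiently large absolute constant.

> **Algorithm 1: Independence Test with Calibrated Thresholds**
>
> **Inputs:** the observations, the model classes and a level $\alpha\in(0,1)$.
>
> 1. Find the calibrated triples of both systems.
> 2. If $\Omega$ fails or a system has no calibrated triple, set $\widehat\Delta=0$.
> 3. Otherwise, let $\widehat\Delta$ be the maximum of $|T|$ over all pairs of calibrated triples, where
> $$T\doteq\frac1n\sum_{t=1}^n\big(\mathbb I(E_t(\theta)\le x)-\mu\big)\big(\mathbb I(N_t(\gamma)\le y)-\nu\big).$$
> 4. Reject the null hypothesis if and only if $\widehat\Delta>\rho$.

The statistic $T$ takes finitely many values. Under A4 the events $\{\widehat\Delta>z\}$ are semialgebraic in the data, so $\widehat\Delta$ is measurable in both cases.

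### B. Concentration

By Sklar's theorem, we may generate the noises by applying their quantile functions to i.i.d. pairs $(\xi_t,\zeta_t)$ with uniform marginals. Predictability refers to the filtration of these pairs. Put $d_t(\theta)\doteq E_t-E_t(\theta)$. Then
$$
\mathbb I(E_t(\theta)\le x)=\mathbb I(\xi_t\le u_t),\qquad u_t=u_t(\theta,x)\doteq F_E(x+d_t(\theta)),
$$
and $u_t$ is predictable. Define $d'_t(\gamma)$ and $v_t=F_N(y+d'_t(\gamma))$ in the same way. We round these processes to $\bar u_t\doteq\lfloor nu_t\rfloor/n$ and $\bar v_t\doteq\lfloor nv_t\rfloor/n$.

For given $\mu,\nu$, let
$$
W_t(u,v)\doteq\big(\mathbb I(\xi_t\le u)-\mu\big)\big(\mathbb I(\zeta_t\le v)-\nu\big),\qquad w(u,v)\doteq\mathbb E\,W_t(u,v),
$$
and define the martingale differences
$$
D_t\doteq W_t(\bar u_t,\bar v_t)-W_t(\mu,\nu)-w(\bar u_t,\bar v_t)+w(\mu,\nu).
$$

**Lemma 3.** *Assume A1–A3 and either A4 or A5. With probability at least $1-\alpha$, the following statements hold simultaneously for both systems, all parameters in $\Theta_0,\Gamma_0$, all thresholds in $\Lambda+\{0,\pm3\tau\}$ and all $\mu,\nu\in\{0,1/n,\dots,1\}$.*

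1. *$\big|\sum_{t\in A}(\mathbb I(\xi_t\le u_t)-u_t)\big|\le\sqrt{K|A|}$ for every $A\in\mathcal A$.*
2. *At most $K$ indices satisfy $\bar u_t<\xi_t\le\bar u_t+1/n$.*
3. *If $\sum_t(|\bar u_t-\mu|+|\bar v_t-\nu|)\le22\sqrt{Kn}$, then $|\sum_tD_t|\le10K^{3/4}n^{1/4}+3K$.*
4. *$|\sum_t(W_t(\mu,\nu)-w(\mu,\nu))|\le C_2\sqrt{n\log(2/\alpha)}$, where $C_2$ is an absolute constant.*

*Proof.* We first show that each system has at most $J\doteq M^{21p}$ distinct predictable sets $A$ and at most $J$ distinct processes $\bar u$. Under A5 this follows by counting the indices, as there are at most $M^6$ thresholds.

Under A4, the differences of prediction errors are deterministic polynomials of degree at most $n$ in the coefficients. Any $k$ real polynomials of degree at most $n$ in $l\ge2$ variables have at most $(50nk)^l$ sign patterns, zeros included [23, Theorem 6.2.1].

A set $A$ is determined by the signs of $n$ polynomials in $4p+3$ variables. A sequence $\bar u$ is determined by comparing each $x+d_t(\theta)$ with the finite quantiles among $F_E^{-1}(j/n)$, $j\in[n]$. This involves at most $n^2$ polynomials in $2p+2$ variables. Since $n\ge50$, both counts are at most $n^{21p}$.

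For statement 1, fix a predictable set $A$ and a predictable process $a_t\in[0,1]$, and let $S=\sum_{t\in A}(\mathbb I(\xi_t\le a_t)-a_t)$. Hoeffding's lemma gives $\mathbb E\exp(\lambda S-\lambda^2|A|/8)\le1$. Using $\lambda=\pm\sqrt{8K/k}$ on each event $\{|A|=k\}$, we get
$$
\mathbb P\big(|S|>\sqrt{K|A|/2}\big)\le2ne^{-K}.
$$
Apply this to $\bar u_t$ and $\min\{\bar u_t+1/n,1\}$, which bracket $u_t$. The claim follows because $\sqrt{K|A|/2}+|A|/n\le\sqrt{K|A|}$.

The count in statement 2 has exponential moment at most $(1+(e-1)/n)^n\le e^2$. It therefore exceeds $K$ with probability at most $e^{2-K}$.

For statement 3, note that $|D_t|\le4$ and that its conditional variance is at most $2(|\bar u_t-\mu|+|\bar v_t-\nu|)$. By Freedman's inequality [24], the probability that the total conditional variance is at most $V$ while $|\sum_tD_t|>\sqrt{2VK}+8K/3$ is at most $2e^{-K}$. We take $V=44\sqrt{Kn}$.

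A union bound shows that statements 1–3 fail with probability at most
$$
J^2\big(8n+15+2(n+1)^2\big)e^{-K}\le M^{45p}e^{-K}=\alpha/2.
$$

The sum in statement 4 is bounded by $3n$ times the uniform error of the empirical distribution function of the pairs $(\xi_t,\zeta_t)$. This error exceeds $z/\sqrt n$ with probability at most $c_1e^{-c_2z^2}$, for absolute constants $c_1,c_2>0$ [25]. A suitable $C_2$ makes the remaining failure probability at most $\alpha/2$. ∎

The next lemma shows that a calibrated threshold is close to a true conditional quantile at most time steps. The parameter itself need not be identifiable.

**Lemma 4.** *On the intersection of $\Omega$ and the event of Lemma 3, every calibrated triple $(\theta,x,\mu)$ has the following property: for each $j\in[n]$, the $j$-th largest of the numbers $|u_t(\theta,x)-\mu|$ is at most $5\sqrt{K/j}$.*

*Proof.* Let $\theta^\circ=\theta_*$ under A4, and let $\theta^\circ$ be a nearest net point to $\theta_*$ under A5. Then $|d_t(\theta^\circ)|\le\tau$ for all $t$. Under A5 we also have $|d_t(\theta)|\le2M^3$.

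Let $d$ be the $j$-th largest of the $d_t(\theta)$, and choose $z\in\Lambda\cap[d-2\tau,d-\tau]$. The set
$$
A=\{t:E_t(\theta^\circ)-E_t(\theta)\ge z\}=\{t:d_t(\theta)-d_t(\theta^\circ)\ge z\}
$$
belongs to $\mathcal A$ and has at least $j$ elements. On this set $d_t(\theta)\ge d-3\tau$, so $u_t(\theta,x+3\tau)\ge F_E(x+d)$. Calibration and statement 1 give
$$
|A|\big(F_E(x+d)-\mu\big)\le\sum_{t\in A}\big(u_t(\theta,x+3\tau)-\mu\big)\le3\sqrt{K|A|}.
$$
Thus, the $j$-th largest of the $u_t-\mu$ is at most $3\sqrt{K/j}$.

Interchanging $\theta$ and $\theta^\circ$ in the definition of $A$, and using $x-3\tau$, gives the same bound for $\mu-u_t$. The $j$-th largest absolute value is therefore at most $3\sqrt{K/\lceil j/2\rceil}\le5\sqrt{K/j}$. ∎

### C. Finite Sample Guarantees

**Theorem 3.** *Assume A1–A3 and either A4 or A5. There is an event of probability at least $1-\alpha$ on which $\widehat\Delta\le\Delta(Q)+\rho$. In particular, Algorithm 1 has level $\alpha$ for all noise distributions.*

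*If A4 holds, or if both A5 and A6 hold, then $|\widehat\Delta-\Delta(Q)|\le\rho$ on the intersection of this event with $\Omega$. Hence, the power is at least $1-\alpha-\mathbb P(\Omega^c)$ whenever $\Delta(Q)>2\rho$.*

*Proof.* If $K>n$, then $\rho\ge1$ for large $C_1$ and there is nothing to prove. Outside $\Omega$ we have $\widehat\Delta=0$. So let $K\le n$, and work on the intersection of $\Omega$ and the event of Lemma 3.

Fix two calibrated triples. Lemma 4 gives
$$
\sum_t|u_t-\mu|\le10\sqrt{Kn},\qquad\sum_t|v_t-\nu|\le10\sqrt{Kn},
$$
so the premise of statement 3 holds. Together with the rearrangement inequality, Lemma 4 also gives
$$
\sum_t|u_t-\mu|\,|v_t-\nu|\le\sum_{j=1}^n\min\Big\{1,\frac{25K}j\Big\}\le\sum_{j=1}^n\Big(\frac{25K}j\Big)^{3/4}\le45K^{3/4}n^{1/4}.\tag{9}
$$

We have $nT=\sum_tW_t(u_t,v_t)$. By statement 2, this differs by at most $2K$ from
$$
\sum_tW_t(\bar u_t,\bar v_t)=\sum_tw(\bar u_t,\bar v_t)+\sum_tD_t+\sum_t\big(W_t(\mu,\nu)-w(\mu,\nu)\big).
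$$
Each $w(\bar u_t,\bar v_t)$ is within $2/n$ of
$$
w(u_t,v_t)=R\big(x+d_t(\theta),\,y+d'_t(\gamma)\big)+(u_t-\mu)(v_t-\nu).
$$
Combining (9) with statements 3 and 4, we obtain, for large $C_1$,
$$
\Big|T-\frac1n\sum_tR\big(x+d_t(\theta),\,y+d'_t(\gamma)\big)\Big|\le62\Big(\frac Kn\Big)^{3/4}+C_2\sqrt{\frac{\log(2/\alpha)}n}\le\rho-\frac4n.\tag{10}
$$
Since $|R|\le\Delta(Q)$, this proves the upper bound on $\widehat\Delta$.

For the lower bound, take $\theta^\circ$ and $\gamma^\circ$ as in Lemma 4. For $x,y\in\Lambda$, put $\mu=\lfloor nF_E(x)\rfloor/n$ and $\nu=\lfloor nF_N(y)\rfloor/n$. Either $\tau=0$ or the densities are bounded by $M$, so
$$
|u_t(\theta^\circ,x\pm3\tau)-\mu|\le4M\tau+1/n\le5/n.
$$
By statement 1 and $K\ge25$, the triple $(\theta^\circ,x,\mu)$ is calibrated. The same holds for $(\gamma^\circ,y,\nu)$.

Under A4, the average in (10) equals $R(x,y)$, and $x,y$ are arbitrary real numbers. The claim follows.

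Under A5 and A6, the function $R$ is $M$-Lipschitz in each argument, so the average in (10) is within $2/n$ of $R(x,y)$. By Markov's inequality, $|R|\le1/n$ outside $[-M^2,M^2]^2$. Hence, $\max_{\Lambda^2}|R|\ge\Delta(Q)-2/n$, and (10) gives $\widehat\Delta\ge\Delta(Q)-\rho$. ∎

Under A4, the interval $\widehat\Delta\pm\rho$ is thus a confidence interval for the strength of the dependence. It is valid for all inputs and all noise laws, including discrete and heavy-tailed ones.

## V. Illustrative Examples: Output-Error and AR($p$) Systems

Fix $\alpha\in(0,1/2)$. Let $\delta_*(n,p)$ be the infimum of those $\delta$ for which some test of level $\alpha$ has power at least $1-\alpha$ whenever $\Delta(Q)\ge\delta$. We consider two settings.

1. Both systems are output-error models of order at most $p\le n$ with arbitrary noises. The test knows the inputs, and we take the worst case of $\delta_*$ over them.
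2. Both systems are AR($p$) models with $p\le\sqrt n$ and $\|\theta_*\|_1,\|\gamma_*\|_1\le1/10$. The noises are arbitrary under the null. Under the alternative, their marginal densities and first absolute moments are at most one.

**Corollary 1.** *In both settings there are $c,C>0$, depending only on $\alpha$, such that for all sufficiently large $n$,*
$$
c\left(\frac1{\sqrt n}+\frac{(p/n)^{3/4}}{\log^{5/2}n}\right)\le\delta_*(n,p)\le C\left(\frac1{\sqrt n}+\Big(\frac{p\log n}n\Big)^{3/4}\right).
$$

*Proof.* The lower bound is Theorem 1 with $\varepsilon<1-2\alpha$. In the first setting, the upper bound is Theorem 3 under A4.

In the second setting, A5 and, under the alternative, A6 hold with $M=n^2$. Since $\max_t|Y_t|\le(10/9)\max_t|E_t|$, and likewise for $Z$, Markov's inequality gives $\mathbb P(\Omega^c)\le3/n$ under the alternative. Apply Theorem 3 at level $\alpha/2$. ∎

The known-parameter rate $n^{-1/2}$ is therefore attainable if $p=O(n^{1/3}/\log n)$. It is unattainable if $p/(n^{1/3}\log^{10/3}n)\to\infty$.

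For example, take output-error systems with $p=\lfloor\sqrt n\rfloor$ and ignore logarithms. Known parameters allow a separation of $n^{-1/2}$, the best test achieves $n^{-3/8}$, and the tests of Theorem 2 need at least $n^{-1/4}$.

## VI. Conclusion

We identified $n^{-1/2}+(p/n)^{3/4}$ as the minimax Kolmogorov separation for independence testing between output-error systems with worst-case inputs, and between stable autoregressions of order at most $\sqrt n$. The lower bound hides the dependence below the resolution of the residuals. The matching test recovers it by searching over calibrated thresholds. Kernel-based permutation tests that must reject on a whole confidence region cannot attain this rate.

Our bounds differ by logarithmic factors, and we have not determined the rate for autoregressions with $p>\sqrt n$. Algorithm 1 is an exhaustive search, and it remains open whether a polynomial-time test can improve on the separation $(p/n)^{1/2}$ by a polynomial factor.
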